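# Inferring Probabilistic Theories with Few Guesses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule for selecting probabilistic theories should reach a short, optimal theory without proposing too many others on the way. Pednault proved that a modified minimum description length rule proposes finitely many programs, eventually all optimal, whenever a certain cost $s$ of the observation stream is finite. His argument bounds their length by $s$ and their number by $2^s$. This paper presents a rule that converges to a single optimal program after $O(\log s)$ guesses, each of length at most $(1+\varepsilon)s+O(\log s)$. For lengths $\gamma s+O(\log s)$ with $1/2\le\gamma\le1$, the number of guesses becomes $2^{(1-\gamma)s}$, up to polynomial factors. Matching lower bounds are proved in both cases. The new rules sometimes postpone a revision, and it is shown that without postponement exponentially many guesses are unavoidable.

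## 1. INTRODUCTION

Pednault [1988] judged a predictive theory by the money it wins when betting on a stream of bits $b=b_1b_2\cdots$. Write $\ell(p)$ for the length of a theory $p$, and $d(x\,\|\,p)$ for the number of bits by which the two-part description of $x$ using $p$ exceeds the shortest two-part description. His rule selects, after $n$ observations, a theory minimizing $\ell(p)+d(b_1\cdots b_n\,\|\,p)$. His main theorem states that if

$$s=\min_p\Big[\ell(p)+\sup_n d(b_1\cdots b_n\,\|\,p)\Big]\tag{1}$$

is finite, then the rule makes finitely many distinct guesses, and from some point on they are all optimal. The proof shows that no guess is longer than $s$ bits, which allows up to $2^s$ guesses.

The problem has since been studied in the language of algorithmic randomness. Vitányi and Chater [2017] identify measures drawn from an effectively enumerable class. Bienvenu *et al.* [2018] show that no computable rule identifies all computable measures. Barmpalias and Stephan [2017] show that convergence to a single program is possible exactly with a high oracle. Milovanov [2020] gives an exponential bound on the number of theories selected by a rule much like Pednault's, and asks whether a polynomial bound holds. For enumerable classes of deterministic theories, the number of revisions is a classical subject [Freivalds *et al.* 1991].

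One can reduce the number of guesses by proposing a mixture of all short theories, but the obvious program for that mixture contains an exponentially long list. This paper determines how few guesses suffice when the theories must also be short. For length bounds between $s/2$ and $s$, the optimal trade-off is

$$\text{length of a guess}+\log(\text{number of guesses})=s\pm O(\log s),\tag{2}$$

provided the final theory must keep $d$ within $O(s)$. With length $(1+\varepsilon)s+O(\log s)$, the optimal number is $\Theta(\log s)$. Pednault's rule, by contrast, is shown to make exponentially many guesses on some streams. The new rules with lengths of at least $s$ also produce eventually optimal guesses whenever an optimal theory exists, even if $s$ is infinite.

The upper bound combines a counting argument of Shen [2020] with the method of sleeping experts [Freund *et al.* 1997]. The lower bounds use Shen's idea of stalling selected programs, the coding method of Kučera [1985] and Gács [1986], and the threshold theorem of Park and Pham [2024].

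## 2. JUDGING SELECTION RULES

Programs are those of a universal prefix machine. Thus a fixed algorithm with self-delimiting parameters of total length $n$ has a program of length $n+O(1)$. Logarithms are in base two. Implied constants never depend on the stream, and $O(\log s)$ allows an additive constant.

A *gambling function* assigns to each finite history $x$ nonnegative bets $p(0\mid x)$ and $p(1\mid x)$ with sum 1. Products of successive bets define $p(x)$ and $p(v\mid x)$ for strings $v$. A *theory* is a program that, given $\alpha$, $x$ and a bit $a$, outputs a rational $\hat p_\alpha(a\mid x)$ within $2^{-\alpha}$ of such a bet. We use one letter for the program and its function. Put

$$G(x)=\max_q 2^{-\ell(q)}q(x),\qquad d(x\,\|\,p)=\ell(p)+\log\frac{G(x)}{p(x)}\ \ge 0,\tag{3}$$

where $q$ ranges over all theories.

**Definition 1.** For a finite or infinite sequence $x$, let $\beta(x,p)$ be the supremum of $d(y\,\|\,p)$ over the nonempty finite prefixes $y$ of $x$. The *cost* of a stream $b$ is $s(b)=\min_p[\ell(p)+\beta(b,p)]$. A theory $p$ *matches* $q$ on $b$ if, for some $C>0$, we have $p(y)\ge Cq(y)$ for all prefixes $y$ of $b$. It is *optimal* if it matches every theory.

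Optimality is Pednault's Condition 7. Finiteness of $\beta(b,p)$ is his Condition 10, and it implies optimality by Equation 3. Since the uniform theory bounds $G(0)$ and $G(1)$ from below, there is a constant $c_0$ such that

$$\ell(p)\le\beta(x,p)+c_0\quad\text{for all nonempty }x.\tag{4}$$

A *rule* is any function, computable or not, from nonempty finite histories to programs. Its values along a stream are its *guesses*.

We will need to run strings that may not be theories. Call a string *sound to depth $n$* if it is a program that halts whenever $\alpha\le n$ and $|x|<n$, and some gambling function agrees with all these outputs to the required accuracies. Soundness can be verified in finite time when it holds. By compactness, the theories are exactly the strings that are sound to every depth.

If $q$ is sound to depth $n$ and $|x|=n-1$, let $\tilde q(\cdot\mid x)$ be the bets proportional to $\hat q_n(\cdot\mid x)+2^{1-n}$. They are positive and rational. For a theory $q$ they satisfy $q(a\mid x)\le(1+6\cdot2^{-n})\,\tilde q(a\mid x)$. Since $e^6<2^9$,

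$$q(v\mid x)\le 2^9\,\tilde q(v\mid x)\quad\text{for all strings }x,v.\tag{5}$$

## 3. MERGING THEORIES

List the strings of length at most $m$ by length and then lexicographically. Given $0\le j\le m+1$, cut the list into consecutive *blocks* of $2^j$ strings, the last possibly shorter. For a block $B$, let $n(B)\ge1$ be the least depth to which only the theories in $B$ are sound.

A program that knows how many theories $B$ contains can find them all at depths beyond $n(B)$. At smaller depths it may be misled, and the resulting losses could be enormous. The next theorem shows that naming one trusted theory controls these losses.

**Theorem 1.** For every block $B$ and theory $p\in B$, there is a theory $h=h_{B,p}$ of length at most $m+j+O(\log m)$ such that, for every stream $b$ and every theory $q\in B$:

(1) $h$ matches $q$ on $b$.

(2) If $x$ is a prefix of $b$ with $|x|\ge n(B)$, then
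$$\beta(b,h)\le\beta(x,p)+\beta(b,q)+O(m).$$

*Proof.* The program is given $m$, $j$, the string $p$, and the number $c$ of theories in $B$. These determine $B$ and fit within the stated length.

Before the $n$th bit, the program searches until it has found $c$ members of $B$ that are sound to depth $n$. The search always ends. These members, together with $p$, are *awake* for that bit. For $n\ge n(B)$, every theory in $B$ is awake.

Each $q\in B$ has a weight $w_q$, initially 1. After history $y$, the program bets

$$h(a\mid y)=\frac{\sum_{q\text{ awake}}w_q(y)\,\tilde q(a\mid y)}{\sum_{q\text{ awake}}w_q(y)}.$$

When $a$ is observed, each awake weight is multiplied by $\tilde q(a\mid y)/h(a\mid y)$, and the other weights are unchanged. This preserves the total weight, so $w_q(y)\le2^j$. Since $p$ is always awake, $w_p(y)=\tilde p(y)/h(y)$. Hence

$$p(y)\le2^{j+9}h(y)\quad\text{for all }y.\tag{6}$$

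Fix a theory $q\in B$. Let $g$ be the theory that bets like $h$ when $q$ is awake and like $\tilde q$ otherwise. Its length is $O(m)$. Suppose that $|x|\ge n(B)$ and $y$ extends $x$. Every bit for which $q$ is asleep lies within $x$, so

$$\frac{q(y)}{h(y)}\le2^9\,\frac{\tilde q(y)}{h(y)}=2^9\,w_q(y)\,\frac{g(x)}{h(x)}\le2^{j+9}\,\frac{g(x)}{h(x)}.\tag{7}$$

As $h$ is positive, this proves (1).

For (2), assume that the right-hand side is finite. Equations 3 and 6 give

$$g(x)\le2^{\ell(g)}G(x)\le2^{\ell(g)+\beta(x,p)}p(x)\le2^{\beta(x,p)+O(m)}h(x).$$

By Equation 7, $d(y\,\|\,h)\le d(y\,\|\,q)+\beta(x,p)+O(m)$ for the prefixes $y$ of $b$ that extend $x$. For shorter prefixes, Equation 6 gives $d(y\,\|\,h)\le\beta(x,p)+O(m)$. ∎

## 4. CONVERGING WITH FEW GUESSES

Fix $\gamma\ge1/2$. The rule works through integer *levels* $\sigma$. These are $1,2,3,\ldots$ if $\gamma\le1$, and $\lceil\gamma^i\rceil$ for $i=0,1,2,\ldots$ if $\gamma>1$. At level $\sigma$ it uses the blocks with

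$$m=\Big\lceil\frac{\sigma+c_0}{2}\Big\rceil,\qquad j=\begin{cases}\lceil(\gamma-\frac12)\sigma\rceil&\text{if }\gamma<1,\\ m+1&\text{if }\gamma\ge1.\end{cases}$$

A theory $q$ is *alive* at this level after history $x$ if $\ell(q)+\beta(x,q)\le\sigma$. By Equation 4, such a theory has length at most $m$.

The first guess is the uniform theory. The rule then takes the levels in order. Within a level, it devotes one *round* to each block $B$ that contains a theory:

(a) Keeping the previous guess, read at least one more bit, and continue until at least $n(B)$ bits have been seen in all.

(b) Guess $h_{B,p}$, where $p$ is the first alive theory in $B$, or the first theory in $B$ if none is alive.

(c) Keep this guess until no theory in $B$ is alive.

**Theorem 2.** Let $b$ be a stream of finite cost $s$. Then:

(1) The guesses converge to a single theory $h$ with $\beta(b,h)=O(s)$. In particular, $h$ is optimal.

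(2) Every guess has length at most $\gamma s+O(\log s)$.

(3) The guess changes at most $\log_\gamma s+2$ times if $\gamma>1$, and $O(s\,2^{(1-\gamma)s})$ times if $\gamma\le1$.

If $\gamma\ge1$, then on *every* stream each theory is matched by all sufficiently late guesses. Hence the guesses are eventually optimal whenever an optimal theory exists.

*Proof.* A theory attaining $s(b)$ is alive forever at the first level $\sigma^*\ge s$. The rule cannot get past the round for its block, so there is a last round, at some level $\sigma\le\sigma^*=O(s)$. The alive members of the last block form a decreasing sequence of nonempty finite sets. Some member $q$ is therefore alive forever, and the theory $p$ chosen in step (b) was alive when chosen. Theorem 1 gives $\beta(b,h)\le2\sigma+O(m)=O(s)$, which proves (1).

If $\gamma\le1$, then $\sigma^*\le s+1$. Level $\sigma$ has at most $2^{m+1-j}=O(2^{(1-\gamma)\sigma})$ blocks, and its guesses have length at most $\gamma\sigma+O(\log\sigma)$. If $\gamma>1$, then $\sigma^*\le\gamma s+1$ and at most $\log_\gamma s+2$ levels are visited. Each has one block, whose guess has length at most $\sigma+O(\log\sigma)$. A round changes the guess at most once, so (2) and (3) follow.

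For streams of finite cost, the last assertion follows from (1). On a stream of infinite cost, every round ends. When $\gamma\ge1$, any given theory belongs to the single block of every sufficiently high level, and part (1) of Theorem 1 applies. ∎

## 5. ENCODING DIFFICULT OBSERVATIONS

To prove lower bounds, we need streams that react to a rule's guesses and nevertheless have small cost.

Fix a large integer $\sigma$ and integers $k\le\sigma$, $\lambda$ and $D$. In every application, all parameters can be computed from $O(\log\sigma)$ bits. Put $N=2^k$ and $[N]=\{1,\ldots,N\}$. Let $\mathcal H$ be the set of strings of length at most $\lambda$, and put $H=2^{\lambda+1}>|\mathcal H|$.

Divide the stream into *frames* $t=1,2,\ldots$. Frame $t$ consists of a *field* of $N+t+1$ bits followed by a *window* of $W=D+\lambda+\sigma+11$ bits. A *word* is a possible concatenation of the first $t$ fields, for some $t\ge0$. Its *children* are its extensions by one field.

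Let $M$ be the universal lower semicomputable semimeasure [Li and Vitányi 2008, Chapter 4]. We use two standard facts. First, $1\ge M(y)\ge M(y0)+M(y1)$. Second, $M\ge2^{-n-O(1)}\mu$ for every computable measure $\mu$ with a self-delimiting description of length $n$.

Put $\theta_t=\prod_{i=1}^t(1+2^{-i})<3$. A word with $t$ fields is *good* if $2^{|y|}M(y)\le\theta_t$ for all its prefixes $y$, and *bad* otherwise. The empty word is good, and the bad words can be enumerated.

Words receive permanent *labels* from the following algorithm, which runs in steps and attends to every word $z$ and every $A\subseteq[N]$ infinitely often. If all children of $z$ labelled $A$ so far have been found bad, it gives the label $A$ to an unlabelled child, provided one remains.

**Lemma 1.** Every good word has exactly one good child with each label.

*Proof.* Let $z$ be good, with $t-1$ fields. The minimal extensions $y$ of $z$ with $2^{|y|}M(y)>\theta_t$ form a prefix-free set, so their $M$-values sum to at most $M(z)\le\theta_{t-1}2^{-|z|}$. At most a fraction $\theta_{t-1}/\theta_t$ of the children are therefore bad, and at least $2^N$ are good.

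No label is given to two good children. If some label went to none, a good child would remain unlabelled forever. The algorithm would then assign that label infinitely often, which is impossible. ∎

Any sequence of labels $A_1,A_2,\ldots$ thus determines a sequence of fields whose words are all good. A stream with these fields *carries* the labels.

The windows serve to discredit theories. Let $x$ be the history before a window, and let $Y\subseteq\mathcal H$ be a nonempty set of strings that are sound through the end of that frame. The *attack* on $Y$ is the first $v\in\{0,1\}^W$ minimizing $\sum_{h\in Y}\tilde h(v\mid x)$. A theory *tracks* a stream if it bets $1/2$ on each of its field bits and 1 on each of its window bits.

**Lemma 2.** Suppose that $b$ carries a sequence of labels and that the theory $p$ tracks $b$.

(1) $\beta(b,p)\le\ell(p)+O(\log\sigma)$.

(2) If $\beta(b,p)\le\sigma$ and a prefix $xv$ of $b$ ends with the attack on $Y$, then $d(xv\,\|\,h)>D$ for every theory $h\in Y$.

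*Proof.* For a theory $q$, the distribution $q'$ of the field bits under $q$ is a computable measure described by $\ell(q)+O(\log\sigma)$ bits. If $z$ consists of the field bits of a prefix $y$ of $b$, then

$$2^{-\ell(q)}q(y)\le2^{-\ell(q)}q'(z)\le\sigma^{O(1)}M(z)\le\sigma^{O(1)}2^{-|z|}=\sigma^{O(1)}p(y).$$

This proves (1). For (2), averaging and Equation 5 give $h(v\mid x)\le2^9H2^{-W}$, whereas $p(v\mid x)=1$. Therefore

$$d(xv\,\|\,h)\ge d(xv\,\|\,h)-d(xv\,\|\,p)=d(x\,\|\,h)-d(x\,\|\,p)-\log h(v\mid x)\ge W-\lambda-10-\sigma>D.\qquad∎$$

A tracking theory cannot safely wait for an arbitrary member of $\mathcal H$ to halt. We therefore spread the risk over $N$ programs.

A *schedule* is an algorithm running in step with the labelling algorithm. At step $t$ it may open one *trial*, with frame $t$ and a set $Z\subseteq[N]$. At a later step it may close that trial with a nonempty set $Y\subseteq\mathcal H$ of strings found sound through frame $t$. A point of $[N]$ is *safe* if it is in the set $Z$ of no trial that stays open forever.

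Given a schedule and labels $A_1,A_2,\ldots$, define a stream carrying these labels as follows. Window $t$ is the attack on $Y$ if both of these conditions hold:

- A trial with frame $t$ and set $Z$ closes with $Y$.
- For some $i\le t$ with $A_i\subseteq Z$, the stream's word with $i$ fields has received its label by the closing step.

Otherwise the window consists of zeros. The first $t$ frames depend only on $A_1,\ldots,A_t$.

**Lemma 3.** If all the labels contain a common safe point $u$, then the stream is tracked by a theory $p_u$ with $\ell(p_u)+\beta(b,p_u)\le2k+c_1\log\sigma$. The constant $c_1$ depends only on the algorithms involved, and not on their parameters.

*Proof.* The program $p_u$ bets evenly on fields. In window $t$ it predicts zeros, unless a trial with $u\in Z$ opens at step $t$. In that case it waits for the trial to close, inspects the labels assigned by then to the words of the history, and predicts the window as defined above. Every wait ends because $u$ is safe, so $p_u$ is a theory.

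If $u\notin Z$, none of the stream's labels is contained in $Z$, and zeros are correct. Thus $p_u$ tracks the stream. Its length is $k+O(\log\sigma)$, and Lemma 2 applies. ∎

Whenever schedules are used, we take $k=\lfloor(\sigma-c_1\log\sigma)/2\rfloor$. The streams of Lemma 3 then have cost at most $\sigma$.

## 6. FORCING MANY GUESSES

Removing points from the current label permits more attacks. We want to arrange that any eligible guess can be attacked after removing only a few points. Two schedules are needed: one acts early in the stream, and the other acts arbitrarily late.

Let $\mu_\pi$ be the distribution of a random subset of $[N]$ that contains each point independently with probability $\pi$.

**Lemma 4.** Let $r$ be a power of two, put $\nu=\log(2rH)$, and suppose that $\mathcal H$ contains a theory. There is a schedule that uses only even frames, makes at most $N/2$ points unsafe, and has the following property. There are frames $2=t_1<\cdots<t_r<t_{r+1}=\infty$ and, for each $i\le r$ and each theory $h\in\mathcal H$, a downward closed family $\mathcal E_{i,h}$ such that:

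(1) $\mu_{1/(2\nu)}(\mathcal E_{i,h})\ge1/2$.

(2) If $A_{t_i}\in\mathcal E_{i,h}$, then $h$ is attacked in some frame $t$ with $t_i\le t<t_{i+1}$.

*Proof.* The schedule maintains numbers $t_1,\ldots,t_r$, initially 2, and families $E_{i,h}$ of subsets of $[N]$ for $i\le r$ and $h\in\mathcal H$, initially empty. Call a family *light* if it has fewer than $2^N/(2rH)$ members. Each step has three parts.

(a) For each $i$, if a word with at most $t_i$ fields has just been labelled, empty all families with index $i$.

(b) Suppose that a trial with frame $t$ and set $Z$ is open, and that some light $E_{i,h}$ has its string $h$ found sound through frame $t$. Choose one such family, close the trial with $\{h\}$, and add $Z$ to $E_{i,h}$. For every $i'>i$, empty the families with index $i'$ and set $t_{i'}=t+1$.

(c) If the step is even and no trial is open, open one whose set has size at most $N/2$ and belongs to no light family.

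Part (c) is possible because the light families have fewer than $2^{N-1}$ members altogether. Between an opening and the corresponding closing, families can only be emptied. Hence (b) always adds a new member.

By induction on $i$, only finitely many closings have index $i$. Indeed, once those with smaller indices have ceased, $t_i$ is fixed. The families with index $i$ are then emptied finitely often, and afterwards they can grow only finitely often. The state therefore stabilizes, with one trial open forever. For a theory $h$, no final family $E_{i,h}$ is light, since otherwise that trial would close.

Consider a trial recorded in a final family $E_{i,h}$. Neither (a) nor (b) has emptied the family since that trial closed. Its frame therefore lies in $[t_i,t_{i+1})$, and no word with at most $t_i$ fields was labelled after it closed. In particular, $t_i<t_{i+1}$. Taking $\mathcal E_{i,h}$ to be the downward closure of $E_{i,h}$ gives (2).

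Finally, $\mu_{1/2}(\mathcal E_{i,h})\ge2^{-\nu}$. The union of $\nu$ independent samples from $\mu_{1/(2\nu)}$ has density at most $1/2$, so it belongs to $\mathcal E_{i,h}$ with probability at least $2^{-\nu}$. In that event all $\nu$ samples belong to $\mathcal E_{i,h}$. Taking $\nu$th roots gives (1). ∎

**Lemma 5.** For each integer $L\ge1$, there is a schedule that uses only odd frames, makes at most $N/4$ points unsafe, and has the following property. Apart from at most $4H/L$ *exceptional* theories, each theory $h\in\mathcal H$ has a downward closed family $\mathcal F_h$ such that:

(1) $\mu_{1/(16L)}(\mathcal F_h)\ge1/2$.

(2) $h$ is attacked on every stream that carries a label from $\mathcal F_h$.

*Proof.* Run $L$ processes. Process $i$ uses frames congruent to $2i-1$ modulo $2L$. It opens trials one after another, keeping at most one open, and its sets cycle through all subsets of size at most $N/(4L)$. It closes a trial upon finding $H_i=\lceil iH/L\rceil$ members of $\mathcal H$ sound through the frame, and these form $Y$. At most $N/4$ points are made unsafe.

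Let $c<H$ be the number of theories in $\mathcal H$. If $c<H_1$, declare them all exceptional. Otherwise choose $i$ with $H_i\le c<H_{i+1}$, so that $c-H_i<H/L$. Every trial of process $i$ closes, and in all sufficiently late trials $Y$ consists of theories.

Let $\mathcal F_h$ contain the sets $A$ for which infinitely many of these trials have $A\subseteq Z$ and $h\in Y$. This gives (2). Each $Z$ of size at most $N/(4L)$ lies outside $\mathcal F_h$ for fewer than $H/L$ theories $h$, because all such theories are omitted from a sufficiently late trial with set $Z$.

Draw $Z$ from $\mu_{1/(16L)}$. By Markov's inequality, its size exceeds $N/(4L)$ with probability at most $1/4$. For each $h$ violating (1), the event that $|Z|\le N/(4L)$ and $Z\notin\mathcal F_h$ thus has probability greater than $1/4$. These probabilities sum to at most $H/L$, so there are at most $4H/L$ such theories. ∎

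We next use the following form of Theorem 1.1 of Park and Pham [2024]. There is an absolute constant $K\ge1$ with this property. If $\mathcal U$ is an upward closed family of subsets of $[N]$, where $N=2^k\ge2$, and $\mu_\pi(\mathcal U)\le1/2$ for some $0<\pi<1$, then there is a family $\mathcal G$ such that every member of $\mathcal U$ contains a member of $\mathcal G$ and

$$\sum_{S\in\mathcal G}\Big(\frac{\pi}{Kk}\Big)^{|S|}\le\frac12.\tag{8}$$

Let $\delta(A,\mathcal F)$ be the least number of points whose removal from $A$ leaves a member of $\mathcal F$.

**Lemma 6.** Let $\mathcal F$ be downward closed with $\mu_\pi(\mathcal F)\ge1/2$. Draw $A$ from $\mu_\rho$, where $\rho\le\pi/(2Kk)$. Then

$$\mathbb E\,2^{\delta(A,\mathcal F)}\le2\qquad\text{and}\qquad\mathbb E\,\delta(A,\mathcal F)\le Kk\rho/\pi.$$

*Proof.* Take $\mathcal G$ for the complement of $\mathcal F$. Its members are nonempty by Equation 8. Removing from $A$ a maximal disjoint collection of members of $\mathcal G$ contained in $A$ leaves a set in $\mathcal F$. Summing over all disjoint collections gives

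$$\mathbb E\,2^{\delta(A,\mathcal F)}\le\prod_{S\in\mathcal G}\big(1+(2\rho)^{|S|}\big)\le e^{1/2}.$$

It also suffices to remove one point from each member of $\mathcal G$ contained in $A$. Hence $\mathbb E\,\delta(A,\mathcal F)\le\sum_{S\in\mathcal G}\rho^{|S|}\le Kk\rho/\pi$. ∎

We can now show that the bounds of Theorem 2 are tight and that its postponements are necessary.

**Theorem 3.** Fix a computable function $f:\mathbb N\to\mathbb N$ and an integer $C\ge1$. The following statements hold for all sufficiently large $\sigma$ and every rule.

(1) Let $\lambda$ be an integer with $\sigma/2\le\lambda\le\sigma$. Suppose that, on each stream $b$ of cost at most $\sigma$, the rule at some time guesses a theory $h$ with $\ell(h)\le\lambda$ and $\beta(b,h)\le f(\sigma)$. Then on some such stream it makes at least $2^{\sigma-\lambda-O(\log\sigma)}$ distinct guesses.

(2) Suppose that, on each stream $b$ of cost at most $\sigma$, the rule at some time guesses a theory $h$ with $\beta(b,h)\le Cs(b)$. Then on some such stream it makes $\Omega(\log\sigma)$ distinct guesses.

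(3) Suppose that, on every nonempty prefix $x$ of each stream of cost at most $\sigma$, the rule guesses a theory $h$ with $\ell(h)+d(x\,\|\,h)\le2^{\sigma/7}$. Then on some such stream it makes at least $2^{\sigma/7}$ distinct guesses.

*Proof of (1).* Run both schedules with

$$D=f(\sigma),\qquad r=1,\qquad L=k^3H/N,$$

and put $\rho=1/(32KkL)$. For large $\sigma$ we have $k\le\lambda\le3k$, so $L\ge k^3$ is an integer and $\nu=\lambda+2=O(k)$. Also $\rho N\ge2^{\sigma-\lambda-O(\log\sigma)}$. We may assume that $\rho N\ge k$, since otherwise the assertion is trivial.

Draw $A$ from $\mu_\rho$ and consider three events.

- $A$ has at least $\rho N/8$ safe points. At least $N/4$ points are safe, so this has probability $1-O(1/k)$ by Chebyshev's inequality.
- The sum of $\delta(A,\mathcal E_{1,h})$ over the exceptional theories is at most $\rho N/16$. By Lemma 6 its expectation is at most $(4H/L)\cdot2\nu Kk\rho=O(\rho N/k)$, so this too has probability $1-O(1/k)$.
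- Every other theory $h\in\mathcal H$ has $\delta(A,\mathcal F_h)\le\lambda+4$. By Lemma 6 and a union bound, this has probability at least $3/4$.

Fix an $A$ for which all three occur. Remove its unsafe points and the points required by the exceptional theories. The remainder $A^{(1)}$ has at least $\rho N/16$ points and belongs to $\mathcal E_{1,h}$ for every exceptional $h$. We always use it as the label of the first two frames, so every exceptional theory is attacked.

At stage $i$, use the label $A^{(i)}$ in all frames not yet fixed. If $A^{(i)}$ is nonempty, the resulting stream has cost at most $\sigma$ by Lemma 3. The rule therefore guesses some theory $h_i\in\mathcal H$ with $\beta(b,h_i)\le D$. By Lemma 2, $h_i$ is never attacked on this stream, so it is not exceptional.

Fix the frames through the time of that guess. Obtain $A^{(i+1)}\in\mathcal F_{h_i}$ by removing at most $\lambda+4$ points from $A^{(i)}$. At every later stage the label is a subset of $A^{(i+1)}$, so $h_i$ is attacked on the stream of that stage. The theories $h_1,h_2,\ldots$ are therefore distinct. There are at least $\rho N/(16(\lambda+4))$ stages, and the stream of the last stage elicits all these guesses.

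*Proof of (2).* No schedule is needed. Take $N=1$, $D=C\sigma$ and $\lambda=\lceil C\sigma+c_0\rceil$. Given theories $h_1,\ldots,h_j\in\mathcal H$, consider a stream carrying exactly $j$ labels equal to $\{1\}$. Let $i$ be the number of its words with at most $t$ fields that have received this label by step $t$. Window $t$ is the attack on $\{h_1,\ldots,h_i\}$, or zeros if $i=0$.

A theory that contains the list $h_1,\ldots,h_j$ can track this stream, capping $i$ at $j$ on other histories. For a suitable constant $c_2$, put

$$s_j=2\sum_{i\le j}\ell(h_i)+c_2\log\sigma.$$

As long as $s_j\le\sigma$, Lemma 2 shows that the stream has cost at most $s_j$ and that $\beta(b,h_i)>D$ for all $i\le j$.

Begin with $j=0$. While $s_j\le\sigma$, the rule must guess some $h_{j+1}$ with $\beta(b,h_{j+1})\le Cs_j\le D$. This theory is new, and its length is at most $Cs_j+c_0$ by Equation 4. Fix enough frames to include this guess, all earlier ones, and all $j$ labels $\{1\}$. Give the next frame the label $\{1\}$ and repeat. The fixed frames are unaffected. Since $s_{j+1}\le(2C+2)s_j$, the construction lasts for $\Omega(\log\sigma)$ stages.

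*Proof of (3).* Use only the schedule of Lemma 4, with $\lambda=r=2^{\lceil\sigma/7\rceil}$ and $D=4\lambda$. Put $\rho=1/(4\nu Kk)$. Since $\nu=O(\lambda)$ and $N\ge2^{\sigma/2-O(\log\sigma)}$, we have $\rho N/4>r(\nu+2)$ for large $\sigma$.

Draw a set from $\mu_\rho$ and discard its unsafe points. By Chebyshev's inequality, Lemma 6 and a union bound, we can obtain a set $A^{(0)}$ of at least $\rho N/4$ safe points with $\delta(A^{(0)},\mathcal E_{i,h})\le\nu+2$ for all $i$ and all theories $h\in\mathcal H$.

Give frame 1 the label $A^{(0)}$. For $i=1,\ldots,r$, let $h_i$ be the guess made at the end of frame $t_i-1$. The history so far extends to a stream of cost at most $\sigma$, so $h_i$ is a theory in $\mathcal H$. Remove at most $\nu+2$ points from $A^{(i-1)}$ to obtain $A^{(i)}\in\mathcal E_{i,h_i}$, and use this label in frames $t_i\le t<t_{i+1}$.

Some point $u$ survives all the removals. The stream is thus tracked by $p=p_u$ and has cost at most $\sigma$. Each $h=h_i$ is attacked before frame $t_{i+1}$. At the prefix $y$ ending with this attack,

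$$\log\frac{p(y)}{h(y)}=d(y\,\|\,h)-d(y\,\|\,p)+\ell(p)-\ell(h)>3\lambda-\sigma\ge2\lambda+1.$$

It remains to show that $h$ is never guessed again. Let $g$ bet like $p$ until the first history $x$ with $p(x)>0$ at which a computed approximation to $h(x)/p(x)$, accurate to $2^{-2\lambda-2}$, is at most $3\cdot2^{-2\lambda-2}$. Afterwards let it bet like $h$. Then $\ell(g)\le\ell(h)+O(\sigma)$. The switch occurs no later than $y$, at a history where $p\ge2^{2\lambda}h$. For each prefix $y'$ of the stream extending $y$, we obtain $g(y')\ge2^{2\lambda}h(y')$, and hence

$$d(y'\,\|\,h)\ge2\lambda+\ell(h)-\ell(g)>\lambda.$$

The rule cannot guess $h$ at $y'$, so $h_1,\ldots,h_r$ are distinct. ∎

## 7. SUMMARY AND DISCUSSION

Under the hypothesis of Pednault's theorem, a rule can converge to one optimal theory after logarithmically many guesses, at the price of a factor $1+\varepsilon$ in his bound on their length. With only an additive logarithmic increase in that bound, linearly many guesses suffice. Below that point, Theorems 2 and 3 give Equation 2: each bit saved in length doubles the number of guesses, up to polynomial factors. The lower bound holds even if the final theory may have $\beta$ as large as any fixed computable function of the cost.

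Pednault's rule always has $\ell(h)+d(x\,\|\,h)\le s$, so part (3) of Theorem 3 forces it to make exponentially many guesses on some streams. The same holds for the objective $2\ell(h)+d(x\,\|\,h)$ used by Milovanov, and for every other rule that keeps its guesses short and well fitted at all times. The improvement therefore depends on sometimes keeping a discredited theory while more observations arrive.

The results have limits. The rules of Section 4, like Pednault's, are not computable, and no computable bound is given on their waiting times. The constant in $\beta(b,h)=O(s)$ has not been optimized. The lower bounds apply to deterministic rules, whatever their computational power, and the corresponding trade-off for randomized rules is left open.
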